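# Recovering the Heavy Weights in One Pass by Dual Random Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketches can identify the largest weights of a regularized linear classifier in much less memory than the classifier occupies. Existing one-pass guarantees assume a long stream in random order. We determine the memory needed when the length and the order of the stream are arbitrary. The task is to estimate every coordinate of the optimal solution $w_*$ to within $\varepsilon\|w_*\|_2$. Let $\kappa$ be the ratio of the smoothness of the loss to the regularization parameter. We show that $\tilde O(\kappa^3/\varepsilon^2)$ bits suffice for every smooth convex loss, and that $\tilde\Omega(\kappa^3/\varepsilon^2)$ bits are necessary for the smoothed hinge loss. For the square loss the answer is $\tilde\Theta(\kappa^2+\kappa/\varepsilon^2)$. Both algorithms estimate dual variables from randomly projected data and rebuild a sketch of the primal solution from them.

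**Keywords:** Random projection, Dual solution, Data streams, Heavy hitters, Space complexity

## 1 Introduction

A linear sketch with $\tilde O(1/\varepsilon^2)$ entries estimates every coordinate of a streamed vector to within an $\varepsilon$ fraction of its Euclidean norm (Charikar et al., 2002). Tai et al. (2018) asked for an analogue in learning. Their stream consists of training examples, and the vector of interest is the classifier that would be learned from them. Its heavy weights identify the most influential features.

Their Weight-Median Sketch achieves error $\varepsilon\|w_*\|_1$ in space $\tilde O(\mathrm{poly}(\kappa)/\varepsilon^4)$. Mahankali and Woodruff (2021) obtained the stronger error $\varepsilon\|w_*\|_2$ in space $\tilde O(\mathrm{poly}(\kappa)/\varepsilon^2)$. Both run online gradient descent on a sketch, and both one-pass guarantees require a sufficiently long stream in random order. They do not cover examples sorted by label, time or source. This leaves open the complexity of the problem in the standard, worst-case streaming model, which we settle up to logarithmic factors.

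Our starting point is the dual random projection of Zhang et al. (2013), which computes dual variables from projected data and recovers the primal solution as a linear function of them. Their recovery step revisits the original data, which a one-pass algorithm cannot do. Because the step is linear, however, it commutes with sketching, and it needs only *unbiased* estimates of the dual variables. We obtain such an estimate from logarithmically many projected coordinates of an example, on average. This gives space $\tilde O(\kappa^3/\varepsilon^2)$. For the square loss, an iterative version needs only $\tilde O(\kappa^2+\kappa/\varepsilon^2)$. We prove that both bounds are optimal among all one-pass algorithms.

Section 2 states the problem and Section 3 the algorithms. Section 4 gives the results, Section 5 proves those for general smooth losses, and Section 6 concludes. The proofs for the square loss are in the appendices.

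## 2 The Problem

The stream consists of $n$ examples $(x_t,y_t)$ with $x_t\in\mathbb R^d$, $\|x_t\|\le1$ and $y_t\in\{\pm1\}$. Unmarked norms are Euclidean or spectral. We absorb the label, writing $x_t$ for $y_tx_t$, and define
$$w_*=\arg\min_{w\in\mathbb R^d}\ \frac\lambda2\|w\|^2+\frac1n\sum_{t=1}^n\ell(x_t^\top w).\tag{1}$$
The loss $\ell$ is convex and $\ell'$ is $1$-Lipschitz. We put $\kappa=1/\lambda\ge1$. A $\beta$-smooth loss reduces to this case, with $\kappa=\beta/\lambda$. Examples are the logistic loss, the square loss $\frac12(1-u)^2$, and the smoothed hinge loss
$$\ell(u)=\begin{cases}\frac12-u+\frac12(u)_+^2,&u\le1,\\0,&u\ge1.\end{cases}\tag{2}$$
Setting the gradient of (1) to zero gives the usual relation between the primal and dual solutions.

**Proposition 1.** *We have $w_*=-\frac1{\lambda n}\sum_t\alpha_tx_t$, where $\alpha_t=\ell'(x_t^\top w_*)$.*

An algorithm knows $n,d,\lambda$ and $\varepsilon\in(0,\frac12]$, and reads the examples once. The stream is arbitrary but fixed in advance. From its final state the algorithm must be able to compute any coordinate of a vector $\hat w$ satisfying
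$$\|\hat w-w_*\|_\infty\le\varepsilon\|w_*\|.\tag{3}$$
The $\lfloor\varepsilon^{-2}\rfloor$ largest coordinates of $\hat w$ then include every weight of magnitude at least $3\varepsilon\|w_*\|$.

Input entries are fixed-point numbers that fit in a word of $O(\log(nd\kappa/\varepsilon))$ bits. *Space* is the number of bits carried from one example to the next, including random seeds. The final decoding uses exact arithmetic. The notation $\tilde O,\tilde\Omega$ hides powers of $\log(nd\kappa/(\varepsilon\delta))$, where $\delta$ is the failure probability. Our question is: *how much space does (3) require when nothing is assumed about the order of the stream, its length, or the size of $w_*$?*

**Relationship to streaming optimization.** Dagan et al. (2019) prove $\Omega(d^2)$ space bounds for outputting an entire linear predictor, and Andoni et al. (2020) study approximation of the SVM objective. Guarantee (3) asks for much less, since a valid answer can be written in $\tilde O(\varepsilon^{-2})$ bits. Our two main lower bounds apply even to the sign of a single weight named in advance.

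## 3 Algorithm

Let $R\in\{\pm1/\sqrt m\}^{d\times m}$ be a random sign matrix and let $\hat x_t=R^\top x_t$. By Proposition 1,
$$R^\top w_*=-\frac1{\lambda n}\sum_t\alpha_t\hat x_t.\tag{4}$$
Thus the dual variables and the projected examples determine a sketch of $w_*$, from which single weights can be estimated.

Our analysis needs $m\approx\kappa/\varepsilon^2$. Storing a sample of $\kappa^2/\varepsilon^2$ projected examples in full would then cost $\kappa^3/\varepsilon^4$. We sample more examples than this and keep very little of most of them.

Let $m=2^L$. A *record* is generated by drawing, independently:

- a uniform example $t\in[n]$ and a uniform coordinate $j\in[m]$;
- a uniform ordering $j_1,\dots,j_m$ of $[m]$;
- a level $l\in\{0,\dots,L\}$, with probabilities $\pi_l=2^{-l-1}$ for $l<L$ and $\pi_L=2^{-L}$.

The record holds the positions $j,j_1,\dots,j_{2^l}$ and the entries of $\hat x_t$ at those positions. Its expected size is $O(L)$ words. Put $\psi=\ell'-\ell'(0)$. For any $z\in\mathbb R^m$ we can compute from the record
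$$A(z)=\frac{\psi(U_l)-\psi(U_{l-1})}{\pi_l},\qquad\text{where }U_l=\frac m{2^l}\sum_{i\le2^l}z_{j_i}\hat x_{t,j_i},\quad U_{-1}=0.\tag{5}$$
The expectation telescopes, so $\ell'(0)+A(z)$ is an unbiased estimate of the dual variable $\ell'(\hat x_t^\top z)$. Randomized telescoping is taken from Rhee and Glynn (2015) and Blanchet and Glynn (2015). Sampling both examples and coordinates is familiar from Clarkson et al. (2012).

> **Algorithm 1: One-Pass Dual Random Projection**
>
> 1. Draw $R$.
> 2. During the pass, maintain $\sum_t\hat x_t$, and collect $S$ independent records by reservoir sampling.
> 3. Set $z_0=0$. For $s=0,\dots,S-1$, use a new record to compute
> $$g_s=\frac{\ell'(0)}n\sum_{t'}\hat x_{t'}+mA(z_s)\,\hat x_{t,j}\,e_j,\qquad z_{s+1}=(1-\theta)z_s-\frac\theta\lambda g_s.$$
> 4. Answer query $i$ with $(Rz_S)_i$.

Step 3 forms a running average of estimates of (4). What is stored does not depend on the iterates, so the order of the stream is irrelevant.

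**Application to the square loss.** Here no examples need to be stored. Let $X=(x_1,\dots,x_n)/\sqrt n$, $y=\mathbf 1/\sqrt n$ and $K=X^\top X$. Then $w_*=Xa_*$, where $a_*=(K+\lambda I)^{-1}y$ is the rescaled dual solution.

> **Algorithm 2: Iterative One-Pass Dual Random Projection**
>
> 1. Draw independent sign matrices $R_0,\dots,R_{J+1}$, and write $K_j=X^\top R_jR_j^\top X$.
> 2. During the pass, accumulate $Z^\top Z$, where $Z=(y,X^\top R_0,\dots,X^\top R_{J+1})$.
> 3. Set $a_0=(K_0+\lambda I)^{-1}y$. For $j=1,\dots,J$, set
> $$a_j=a_{j-1}+(K_0+\lambda I)^{-1}\big(y-(K_j+\lambda I)a_{j-1}\big).$$
> 4. Answer query $i$ with $(R_{J+1}R_{J+1}^\top Xa_J)_i$, averaged over $Q$ runs that share $R_0$ and are otherwise independent.

Each $a_j$ is represented by its coefficients in the columns of $Z$. By the Woodbury identity, steps 3 and 4 then need only $Z^\top Z$ and the seeds.

The vector $Xa_0$ is the estimate of Zhang et al. (2013). Their iterative method, like that of Kacham and Woodruff (2022), computes residuals by further passes over the data. We estimate each residual with an independent projection. The iteration removes the bias, and averaging reduces the variance.

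## 4 Main Results

In both upper bounds, $\hat w$ is the coordinatewise median of $O(\log(2d/\delta))$ independent copies of the algorithm.

### 4.1 Smooth Losses

Choose an integer $\Gamma=O(\log(n\kappa/\varepsilon))$ and $m=2^L=O(\kappa\Gamma/\varepsilon^2)$ such that
$$\Gamma\ge\max\{100,\,3\lceil\log(50nm)\rceil\},\qquad m\ge400\kappa\Gamma/\varepsilon^2.$$
Let the entries of $R$ be $\Gamma$-wise independent, and put $V=4(L+1)\Gamma^2$.

**Theorem 2.** *For every smooth convex loss and every stream, Algorithm 1 satisfies (3) with probability at least $1-\delta$ and uses $\tilde O(\kappa^3/\varepsilon^2)$ bits, provided*
$$\theta=\frac1{18\kappa^2Vm},\qquad S=\Big\lceil\frac1\theta\log\frac{400}{\varepsilon^2}\Big\rceil.$$

The dependence on $\varepsilon$ is therefore the same as for ordinary heavy hitters, without any assumption on the order. The next theorem shows that the cubic dependence on $\kappa$ is necessary.

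**Theorem 3.** *For the loss (2), every one-pass algorithm that satisfies (3) with probability at least $2/3$ needs*
$$\Omega\!\left(\frac{\kappa^3}{\varepsilon^2\log^{40}(\kappa/\varepsilon)}\right)$$
*bits for some stream length $n\le\mathrm{poly}(\kappa/\varepsilon)$, provided $d\ge\kappa/\varepsilon^2$.*

We have not optimized the logarithms. Once $\kappa$ exceeds a fixed power of $\log(\kappa/\varepsilon)$, the hard instance uses at most $\kappa$ coordinates and asks only for the sign of one weight.

### 4.2 Square Loss

**Theorem 4.** *For the square loss and every stream, Algorithm 2 satisfies (3) with probability at least $1-\delta$ and uses $\tilde O(\kappa^2+\kappa/\varepsilon^2)$ bits, provided*
$$m=\lceil C(\kappa+\log n)\rceil,\qquad J=\lceil\log_3(2/\varepsilon)\rceil,\qquad Q=\lceil1000/(m\varepsilon^2)\rceil,$$
*where $C$ is a large absolute constant and each $R_j$ has $4\lceil\log(n+1)\rceil$-wise independent entries.*

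**Theorem 5.** *For the square loss, every one-pass algorithm that satisfies (3) with probability at least $2/3$ needs*
$$\Omega\!\left(\frac{\kappa^2}{\log^6(2\kappa)}+\frac\kappa{\varepsilon^2}\right)$$
*bits for some stream length $n=O(\kappa)$, provided $d\ge\kappa/\varepsilon^2$ and $\varepsilon\le10^{-4}$.*

The square loss is thus cheaper than the smoothed hinge loss by a factor between $\kappa$ and $\kappa^2$, up to logarithms, although the two are equally smooth.

## 5 Analysis

We use two facts throughout. First, if $R$ has $4$-wise independent entries, then for fixed vectors $a,b$,
$$\mathrm E\,a^\top(RR^\top-I)b=0,\qquad\mathrm E\big(a^\top(RR^\top-I)b\big)^2\le2\|a\|^2\|b\|^2/m.\tag{6}$$

Second, the hard instances may be described with real entries. For their losses, moving each example by at most $\zeta$ within the unit ball moves the gradient at $w_*$ by at most $\zeta(1+2\|w_*\|)$. It therefore moves the minimizer by at most $\kappa$ times that amount. In every instance, $\|w_*\|$ and $1/\|w_*\|$ are at most $\mathrm{poly}(\kappa/\varepsilon)$, and the decoding has constant-factor slack. Rounding to one word is therefore harmless.

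In the lower bounds, Alice streams her examples and sends the memory state to Bob, who streams his. Auxiliary notation is local to each proof.

### 5.1 Proof of Theorem 2

Fix a query $i$. Write $W=\|w_*\|$, $z^\circ=R^\top w_*$ and $\Delta_t=\hat x_t^\top z^\circ-x_t^\top w_*$. A bar denotes the average over $t\in[n]$.

For $k=\lceil\log(50nm)\rceil$ we have $\mathrm E(m\hat x_{t,j}^2)^k\le(2k-1)!!\le k^k$. Hence $\Pr(m\hat x_{t,j}^2>\Gamma)\le e^{-k}$. By a union bound, (6) and Markov's inequality, each of the following fails with probability at most $1/50$:
$$\max_{t,j}\hat x_{t,j}^2\le\frac\Gamma m,\qquad\overline{\Delta^2}\le\frac{100W^2}m,\qquad|(Rz^\circ-w_*)_i|\le\frac{10W}{\sqrt m},\qquad\|z^\circ\|^2\le2W^2.\tag{7}$$
Fix an $R$ satisfying (7). From now on, expectations are over the records.

**Lemma 6.** *Given $z_s$, the mean of $g_s$ is $\frac1n\sum_t\ell'(\hat x_t^\top z_s)\hat x_t$. For every $a\in\mathbb R^m$, the variance of $a^\top g_s$ is at most $V\|z_s\|^2\|a\|^2$.*

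*Proof.* Fix $t$ and write $z=z_s$. Since $U_L=\hat x_t^\top z$ and $\psi(0)=0$, telescoping gives $\mathrm EA(z)=\psi(\hat x_t^\top z)$. The coordinate $j$ is independent of $A(z)$, which proves the first claim.

By (7), $\mathrm EU_0^2\le\Gamma\|z\|^2$. Sampling without replacement gives $\mathrm{Var}\,U_l\le2^{-l}\Gamma\|z\|^2$. For $l\ge1$, $U_l$ is the conditional mean of $U_{l-1}$ given the set $\{j_1,\dots,j_{2^l}\}$. Thus
$$\mathrm E(U_l-U_{l-1})^2\le2^{1-l}\Gamma\|z\|^2,$$
and this also holds for $l=0$. As $\psi$ is $1$-Lipschitz and $\pi_l\ge2^{-l-1}$, we obtain $\mathrm EA(z)^2\le4(L+1)\Gamma\|z\|^2$. Finally, $\mathrm E_j(m\hat x_{t,j}a_j)^2\le\Gamma\|a\|^2$. ∎

**Separating the noise.** Define the solution that would be recovered from the exact dual variables of the iterates:
$$\tilde w_0=0,\qquad\tilde w_{s+1}=(1-\theta)\tilde w_s-\frac\theta{\lambda n}\sum_t\ell'(\hat x_t^\top z_s)\,x_t.$$
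By Lemma 6, $z_s=R^\top\tilde w_s+\nu_s$, where
$$\nu_s=-\theta\kappa\sum_{r<s}(1-\theta)^{s-1-r}\big(g_r-\mathrm E[g_r\mid z_r]\big).$$
The noise $\nu_s$ can be as long as $w_*$. We need only that it is small in each fixed direction.

We prove by induction that $\mathrm E\|z_s\|^2\le18W^2$. Suppose this holds at all times before $s$. Martingale differences are orthogonal, so for every $r\le s$ and every fixed $a$,
$$\mathrm E\nu_r=0,\qquad\mathrm E(a^\top\nu_r)^2\le18\theta\kappa^2VW^2\|a\|^2=W^2\|a\|^2/m.\tag{8}$$

**Comparing the dual variables.** Fix $r<s$, and put
$$D_r=R^\top(\tilde w_r-w_*),\qquad\beta_t=\ell'(\hat x_t^\top z_r)-\alpha_t,\qquad\zeta_t=\hat x_t^\top\nu_r+\Delta_t.$$
By (4), $D_{r+1}=(1-\theta)D_r-\theta\kappa\,\overline{\beta\hat x}$. The two margins defining $\beta_t$ differ by $\hat x_t^\top D_r+\zeta_t$. Since $\ell'$ is nondecreasing and $1$-Lipschitz, $\beta_t(\hat x_t^\top D_r+\zeta_t)\ge\beta_t^2$. Using also $\|\hat x_t\|^2\le\Gamma$, we get
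$$2D_r^\top\overline{\beta\hat x}\ge\overline{\beta^2}-\overline{\zeta^2},\qquad\|\overline{\beta\hat x}\|^2\le\Gamma\,\overline{\beta^2}.$$
Expanding the square and using $\theta\kappa\Gamma\le1-\theta$ gives
$$\|D_{r+1}\|^2\le(1-\theta)\|D_r\|^2+\theta\kappa\,\overline{\zeta^2}.$$
By (7) and (8), $\mathrm E\overline{\zeta^2}\le(\Gamma+100)W^2/m\le2\Gamma W^2/m$. Therefore
$$\mathrm E\|D_s\|^2\le2(1-\theta)^sW^2+\varepsilon^2W^2/200.\tag{9}$$
In particular, $\mathrm E\|D_s\|^2\le3W^2$. Also, (8) gives $\mathrm E\|\nu_s\|^2\le W^2$. Since $z_s=z^\circ+D_s+\nu_s$, we have $\mathrm E\|z_s\|^2\le3(2+3+1)W^2$, which completes the induction.

**Error and space.** At $s=S$, the bound (9) is at most $\varepsilon^2W^2/100$. The vector $R^\top e_i$ has unit norm. By (7)–(9), the root mean square error of $(Rz_S)_i$ is at most
$$\varepsilon W/10+11W/\sqrt m\le0.16\,\varepsilon W.$$
The error therefore exceeds $\varepsilon W$ with conditional probability below $0.03$.

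Draw the levels before the pass, and abandon the copy if its records would exceed $20$ times their expected total size. A copy then fails on query $i$ with probability at most $0.08+0.03+0.05<1/4$. The median and a union bound over $i$ give (3).

Each copy stores $O(SL+m+\Gamma)=\tilde O(\kappa^3/\varepsilon^2)$ words. Apart from indices and seeds, these are signed sums of input entries, up to a common scale, so they are stored exactly. ∎

### 5.2 Proof of Theorem 3

Alice will encode a table of about $\kappa^2/\varepsilon^2$ strings of about $\kappa$ bits each. Bob's examples will make the optimal solution look up one string and test its parities.

The parity problem is an indexed variant of the hidden hypermatching problem of Verbin and Yu (2011). The table is stored by Fourier inversion on a small Boolean cube, an idea from Li et al. (2020).

**Lemma 7.** *Let $k=20p$ be sufficiently large, and let $q$ be even with $2^q\ge100k$. Alice holds $N$ independent uniform strings $s_c\in\{\pm1\}^k$. Draw a uniform index $c$, a uniform sign $b$, and uniform positions $I_{ij}\in[k]$ and signs $\eta_{ij}$ for $i\le p$, $j\le q$, all independently. Bob holds $c$, $I$, $\eta$ and*
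$$\sigma_i=b\prod_{j\le q}\eta_{ij}s_c(I_{ij}),\qquad i\le p.$$
*If Bob guesses $b$ with probability at least $0.6$ after one message from Alice, then the message has $\Omega(Nk)$ bits.*

*Proof.* By averaging, the protocol may be taken to be deterministic. Suppose the message has at most $Nk/4000$ bits. Let $f$ be the density of $s_c$, relative to the uniform distribution, given $c$ and the message.

The strings are independent, so $\mathrm E\log_2f(s_c)\le k/4000$. The negative part of $\log_2f(s_c)$ has mean at most $1$. Hence $\Pr(f(s_c)>2^{k/20})\le0.01$ for large $k$. Let $\nu$ be the posterior restricted to $\{f\le2^{k/20}\}$, without renormalizing.

Fix $b$. Take as reference the law of $(I,\eta,\sigma)$ in which the $\sigma_i$ are independent uniform signs. Given $s_c=s$, Bob's input has likelihood ratio
$$\mathcal L_s=\prod_i\Big(1+b\sigma_i\prod_j\eta_{ij}s(I_{ij})\Big).$$
Under the reference law, $\mathrm E\mathcal L_s\mathcal L_{s'}=(1+(s^\top s'/k)^q)^p$. For fixed $s$, at most a $2e^{-k/8}$ fraction of strings $s'$ satisfy $|s^\top s'|>k/2$. Consequently,
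$$\mathrm E\Big(\int(\mathcal L_s-1)\,d\nu(s)\Big)^2\le e^{p2^{-q}}-1+2^p\,2^{k/20}\,2e^{-k/8}\le0.001.$$
For either value of $b$, Bob's view is therefore within total variation distance $\frac12\sqrt{0.001}+0.01<0.03$ of a law that does not depend on $b$. He succeeds with probability at most $0.53$. ∎

**Lemma 8.** *Let $D=2h+1$ and $N=4^h$. Suppose $s_c\in\{\pm1\}^k$ is given for each $c\in\{\pm1\}^D$, with $s_{-c}=-s_c$. Then there are vectors $\xi_a\in\mathbb R^k$, $a\in\{\pm1\}^D$, such that*
$$\sum_{a:\,a^\top c<0}\xi_a=-\frac{s_c}2\ \text{ for all }c,\qquad\sum_a\|\xi_a\|\le D^2\sqrt{Nk}.$$

*Proof.* The matrix $(\mathrm{sign}\,a^\top c)_{c,a}$ is diagonal in the Fourier basis. Its eigenvalues are $2^D$ times the Fourier coefficients of the majority function. At degree $2j+1$, these coefficients have absolute value
$$\binom hj\binom{2h}{2j}^{-1}\binom{2h}h4^{-h}$$
(O'Donnell, 2014, Theorem 5.19).

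Vandermonde's identity and log-concavity give $\binom{2h}{2j}\le(h+1)\binom hj^2$. Moreover, $\binom hj\le2^h$ and $\binom{2h}h4^{-h}\ge1/D$. All eigenvalues on odd functions thus have absolute value at least $2\sqrt N/D^2$.

Solve $\sum_a\mathrm{sign}(a^\top c)\xi_a=s_c$ with $\xi$ odd. Oddness gives the first claim. Since $\sum_c\|s_c\|^2=2Nk$, we have $\sum_a\|\xi_a\|^2\le kD^4/2$. The second claim follows by Cauchy–Schwarz. ∎

**Parameters.** Let $q$ be the least integer with $q\ge20\log_2(\kappa/\varepsilon)$ and $q\equiv2\pmod4$. Choose a small constant $c_0$, and then a large constant $C_0$.

If $\kappa<C_0q^{28}$, it suffices to prove the bound $\Omega(\varepsilon^{-2})$. Stream one example $s/\sqrt B$, where $s\in\{\pm1\}^B$ and $B=\lfloor1/(2\varepsilon^2)\rfloor$. Then $w_*$ is a positive multiple of $s$, and (3) reveals all of $s$.

Otherwise, let $N=4^h$ be the largest power of four not exceeding $c_0\kappa^2/(\varepsilon^2q^{28})$. Set
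$$D=2h+1,\quad p=\lfloor c_0\kappa/q^{12}\rfloor,\quad k=20p,\quad n=200q^2N,\quad\mu=\lambda n,$$
$$H=\lceil10^7q^6\mu\rceil,\quad G=20q^4H,\quad\tau=\frac\varepsilon{2\sqrt k},\quad\phi=4(G+\mu)\tau,\quad\omega=\sqrt{\frac\mu{4Hp}}.$$
Here $\mu\ge1$, so $G+\mu=O(q^{12}N/\kappa)$. The choice of constants ensures that Lemma 7 applies and that
$$D\le q,\quad\phi q^2\sqrt{Nk}\le N,\quad3Gk\le N,\quad8D\mu\le N,\quad p\ge200q^3.\tag{10}$$

**The stream.** Write $w=(u,v,o)\in\mathbb R^D\times\mathbb R^k\times\mathbb R$. Index Alice's strings by the $c\in\{\pm1\}^D$ with $c_1=1$, and set $s_{-c}=-s_c$. For each $a$, Alice inserts $n_a=\lceil\phi\|\xi_a\|\rceil$ copies of
$$\tfrac12\big(a/\sqrt D,\ -\phi\xi_a/n_a,\ 0\big).$$
By Lemma 8 and (10), she inserts at most $3N$ examples.

Put $r_i=\frac1{2q}\sum_j\eta_{ij}e_{I_{ij}}$. Bob inserts three groups.

1. For each $j\le D$, he inserts $128DN$ copies of $(c_je_j/(8\sqrt D),0,0)$ and $64DN$ copies of its negative.
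2. For each $j\le k$, he inserts $G$ copies of each of $(0,\pm e_j,0)$.
3. For each $i\le p$, he inserts $H$ copies of each of $(0,\pm r_i,\sigma_i\omega)$ and $2H$ copies of $(0,0,-\sigma_i\omega)$.

All examples have norm at most $1$. By (10) there are at most $n$ of them, and Bob pads the stream with zero vectors.

**The optimal solution.** Put $u^0=4\sqrt D\,c$ and $v^0=\tau s_c$, and consider the region
$$\|u-u^0\|\le1,\qquad\|v\|\le1,\qquad\omega|o|\le\tfrac12.\tag{11}$$
In this region, the margin of Alice's example $a$ is within $1$ of $2a^\top c$. Since $a^\top c$ is odd, its loss is linear if $a^\top c<0$ and zero otherwise.

For Bob's first two groups we use
$$2\ell(t)+\ell(-t)=(t-\tfrac12)^2+\tfrac54\ \text{ on }[0,1],\qquad\ell(t)+\ell(-t)=1+\tfrac12t^2\ \text{ on }[-1,1].$$
The examples in his third group sum to zero, so the linear parts of their losses cancel. On (11), therefore, $n$ times the objective has the same gradient as
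$$\Psi=N\|u-u^0\|^2+\frac\mu2\|u\|^2-f^\top u+\frac{G+\mu}2\|v-v^0\|^2+\frac\mu2o^2+P(v,o).$$
Here $f$ is a fixed vector with $\|f\|\le3N/2$, and
$$P(v,o)=\frac H2\sum_i\Big[(r_i^\top v+\sigma_i\omega o)_+^2+(-r_i^\top v+\sigma_i\omega o)_+^2+2(-\sigma_i\omega o)_+^2\Big].$$

Let $(u,v,o)$ minimize $\Psi$ over the whole space. Then $u-u^0=(f-\mu u^0)/(2N+\mu)$, which has norm at most $1$ by (10). Comparing $(v,o)$ with $(v^0,0)$ gives
$$G\|v-v^0\|^2+\mu o^2\le2P(v^0,0)\le Hp\tau^2/4.$$
Hence
$$\|v-v^0\|\le\frac{\tau\sqrt k}{40q^2},\qquad\omega|o|\le\frac\tau4.\tag{12}$$
This point lies in (11). It is therefore stationary for (1), and so it equals $w_*$.

**The sign of the last weight.** Let $Y_i=\sum_j\eta_{ij}s_c(I_{ij})$. This is a sum of $q$ independent uniform signs, and $b\sigma_i$ is their product. Let $Y'$ and $\chi'$ be the sum and product of the first $q-2$ signs. Averaging over the last two gives
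$$\mathrm E\,b\sigma_i|Y_i|=\tfrac14\mathrm E\,\chi'\big(|Y'+2|-2|Y'|+|Y'-2|\big)=\Pr(Y'=0)\ge1/q,$$
where we used $q\equiv2\pmod4$. The $p$ terms are independent and have variance at most $q$.

Let $\Lambda\in\mathbb R^k$ count how often each position occurs among the $I_{ij}$. Since $pq\ge k$, we have $\mathrm E\|\Lambda\|^2\le2(pq)^2/k$. By Chebyshev's and Markov's inequalities, with probability at least $0.96$,
$$b\sum_i\sigma_i|Y_i|\ge\frac p{2q},\qquad\|\Lambda\|\le\frac{10pq}{\sqrt k}.$$
On this event, (12) gives
$$b\sum_i\sigma_i|r_i^\top v|\ge\frac{p\tau}{4q^2}-\frac{\|\Lambda\|\,\|v-v^0\|}{2q}\ge\frac{p\tau}{8q^2}.$$

With $v$ fixed, the derivative of $\Psi$ in its last argument is increasing and $2\mu$-Lipschitz. Its value at zero is $H\omega\sum_i\sigma_i|r_i^\top v|$. Its root $o$ therefore satisfies
$$-b\,o\ge\frac{H\omega p\tau}{16q^2\mu}=\frac{\varepsilon\sqrt{H/\mu}}{64\sqrt{20}\,q^2}\ge10\varepsilon q.$$
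On the other hand, $\varepsilon\|w_*\|\le\varepsilon(4q+2)+|o|/2\le0.95|o|$.

Thus (3) reveals $b$, with overall probability at least $2/3-0.04>0.6$. By Lemma 7, the space is $\Omega(Nk)=\Omega(\kappa^3/(\varepsilon^2q^{40}))$. ∎

## 6 Conclusion

The heavy weights of a regularized linear classifier can be recovered in one pass over an arbitrary stream. The space required is $\tilde\Theta(\kappa^3/\varepsilon^2)$ for the class of smooth convex losses and $\tilde\Theta(\kappa^2+\kappa/\varepsilon^2)$ for the square loss. Theorem 2 covers the logistic loss, but the proof of Theorem 3 uses a jump in the second derivative. The best exponent of $\kappa$ for that particular loss remains open.

## Appendix A: Proof of Theorem 4

Put $W=\|w_*\|$ and
$$H=K+\lambda I,\qquad Y=H^{-1/2}X^\top,\qquad E_j=R_jR_j^\top-I,\qquad M=YE_0Y^\top.$$
Then $\|Y\|\le1$ and $\|Y\|_F^2\le\mathrm{tr}(K)/\lambda\le\kappa$.

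For fully independent signs, the covariance estimation bound for subgaussian vectors (Vershynin, 2018, Section 9.2) gives
$$\|M\|\le C'\Big(\sqrt{(\kappa+u)/m}+(\kappa+u)/m\Big)$$
with probability at least $1-2e^{-u}$. For $p=\lceil\log(n+1)\rceil$, integrating the tail yields
$$\mathrm E\,\mathrm{tr}M^{2p}\le n\big(C''(\kappa+p)/m\big)^p.$$
This moment is unchanged under $4p$-wise independence. By Markov's inequality and (6), with probability at least $0.9$ we have
$$\|M\|\le\tfrac14,\qquad\|YE_0w_*\|\le\tfrac34W.$$
Fix such an $R_0$.

Let $\gamma_j=H^{1/2}(a_j-a_*)$ and $w_j=Xa_j=w_*+Y^\top\gamma_j$. Step 3 can be written as
$$a_j-a_*=(K_0+\lambda I)^{-1}\big[(K_0-K)(a_{j-1}-a_*)-(K_j-K)a_{j-1}\big].$$
With $F=(I+M)^{-1}$, this becomes
$$\gamma_0=-FYE_0w_*,\qquad\gamma_j=FM\gamma_{j-1}-FYE_jw_{j-1}.\tag{13}$$
Here $\|F\|\le4/3$, $\|FM\|\le1/3$ and $\|\gamma_0\|\le W$.

By (6), $\mathrm E\|YE_jw\|^2\le2\kappa\|w\|^2/m\le\|w\|^2/100$ for fixed $w$. If $\mathrm E\|\gamma_{j-1}\|^2\le W^2$, then $\mathrm E\|w_{j-1}\|^2\le4W^2$, and (13) gives
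$$(\mathrm E\|\gamma_j\|^2)^{1/2}\le\tfrac13W+\tfrac43\cdot\tfrac1{10}\cdot2W\le W.$$
By induction, $\mathrm E\|w_j\|^2\le4W^2$ for all $j$.

Unrolling (13), the error of one run on query $i$ is
$$e_i^\top Y^\top(FM)^J\gamma_0-\sum_{j=1}^Je_i^\top Y^\top(FM)^{J-j}FYE_jw_{j-1}+e_i^\top E_{J+1}w_J.$$
The first term is fixed and has absolute value at most $3^{-J}W\le\varepsilon W/2$. The others are martingale differences. By (6), their total variance is at most
$$\frac{8W^2}m\Big(1+\frac{16}9\sum_{j\ge0}9^{-j}\Big)=\frac{24W^2}m.$$
By Chebyshev's inequality, the average of $Q$ runs has error at most $\varepsilon W$ with conditional probability at least $0.9$. Each copy thus succeeds with probability at least $0.8$, and taking medians gives (3).

A copy stores $O(QJ^2m^2)=\tilde O(\kappa^2+\kappa/\varepsilon^2)$ words. These are exact up to known scale factors. ∎

## Appendix B: Proof of Theorem 5

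Suppose the stream consists of pairs $\pm x$, for $x$ in a list $\mathcal X$, and one further example $f$. Put $\mu=\lambda n$ and $\Sigma=2\sum_{x\in\mathcal X}xx^\top$. Then $(\Sigma+ff^\top+\mu I)w_*=f$. By the Sherman–Morrison formula,
$$w_*\text{ is a positive multiple of }(\Sigma+\mu I)^{-1}f.\tag{14}$$
It suffices to prove the two terms of the bound separately.

### B.1 The term $\kappa/\varepsilon^2$

Let $k=\lfloor\kappa\rfloor$ and $B=\lfloor(6\varepsilon)^{-2}\rfloor$. Use $k$ disjoint blocks of coordinates. Block $i$ has a marker basis vector $f_i$ and $B$ other coordinates, which carry a sign vector $s_i$.

Alice inserts $\pm x_i$ for every $i$, where $x_i=(f_i+s_i/\sqrt B)/\sqrt2$. To read a bit of $s_i$, Bob inserts $f_i$. Then $\mu\le3$, and by (14), $w_*$ is a positive multiple of
$$f_i-\frac{\sqrt2}{2+\mu}x_i.$$
This vector has norm at most $1$. On the coordinates of $s_i$, its entries have signs $-s_i$ and magnitude at least $1/(5\sqrt B)\ge1.2\varepsilon$.

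Bob can therefore read any one of Alice's $kB$ bits with probability at least $2/3$. This is the Index problem, which requires $\Omega(kB)$ bits (Kremer et al., 1999).

### B.2 The term $\kappa^2/\log^6(2\kappa)$

We use an interleaved product problem, in the spirit of Gowers and Viola (2015). The use of spherical harmonics in communication bounds follows Klartag and Regev (2011).

**Lemma 9.** *Let $k$ be large, $r=\lceil\log_2k\rceil$ and $\rho=10^{-3}$. Draw independently Haar matrices $A_j,B_j\in O(k)$ for $j\le r$, vectors $v,g\sim\mathcal N(0,I_k)$, and a uniform sign $b$. Put*
$$O=B_rA_r\cdots B_1A_1,\qquad u=b\rho\,Ov+\sqrt{1-\rho^2}\,g.$$
*Alice holds the $A_j$. Bob holds the $B_j$, $u$ and $v$. If he guesses $b$ with probability at least $0.6$ after one message, then the message has $\Omega(k^2)$ bits.*

*Proof.* Take the protocol to be deterministic, with $s$-bit messages. Outside an event of probability $0.01$, the posterior of $A$ given the message has density at most $100\cdot2^s$. Fix such a message and a value of $b$.

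Compare the law of Bob's input with the law in which $B,u,v$ are independent. Let $A,A'$ be independent posterior draws, and form $O,O'$ from them using the same $B$. By Mehler's formula, the chi-square divergence $\mathcal D$ satisfies
$$1+\mathcal D=\mathrm E\det(I-\rho^2O^\top O')^{-1}.\tag{15}$$

Let $\chi_l$ be the character of the irreducible representation of $O(k)$ on spherical harmonics of degree $l$, and let $d_l$ be its dimension. We use the standard facts
$$\sum_{l\ge0}\chi_l(U)\zeta^l=\frac{1-\zeta^2}{\det(I-\zeta U)},\qquad\Big(\frac k{2l}\Big)^l\le d_l\le\min\Big\{k^l,\binom{k+l}l\Big\}\quad(l\ge1).\tag{16}$$
Applying Schur's lemma to each $B_j$ gives
$$\mathrm E_B\,\chi_l(O^\top O')=d_l\prod_{j\le r}\frac{\chi_l(A_j^\top A_j')}{d_l}.\tag{17}$$

Call $(A,A')$ *good* if $|\mathrm{tr}A_j^\top A_j'|\le k/30$ for every $j$. On the circle $|\zeta|=z\le1/2$, the generating function in (16) has modulus at most $\exp(z|\mathrm{tr}\,U|+2kz^2)$. For a good pair and $1\le l\le k/1800$, Cauchy's estimate with $z=30l/k$ gives
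$$|\chi_l(A_j^\top A_j')|/d_l\le(2e^2/30)^l\le2^{-l}.$$
For these $l$, the quantity (17) has absolute value at most $k^l2^{-lr}\le1$. For larger $l$, it is at most $d_l\le(1801e)^l\le5000^l$. Good pairs therefore contribute at most
$$(1-\rho^4)^{-1}(1-5000\rho^2)^{-1}<1.006$$
to (15).

A Haar matrix satisfies $\Pr(|\mathrm{tr}\,U|>k/30)\le2e^{-ck^2}$ for an absolute constant $c>0$. This follows from concentration of measure on each component of $O(k)$ (Meckes, 2019, Chapter 5). The remaining pairs thus contribute at most
$$200r\,2^se^{-ck^2}(1-\rho^2)^{-k},$$
which tends to zero if $s\le ck^2/2$.

In that case $\mathcal D\le0.01$, so the total variation distance is at most $0.05$ for each $b$. Bob then succeeds with probability at most $0.56$. ∎

We may assume that $\kappa$ is large. Let $k=\lfloor c_1\kappa/\log^3\kappa\rfloor$ for a small constant $c_1$. Put $L=2r$ and $\Lambda=\sqrt{L+1}$. Write $O_1,\dots,O_L$ for $A_1,B_1,\dots,A_r,B_r$, and let $\bar u,\bar v$ be $u,v$ normalized to unit length.

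For $w=(w_0,\dots,w_L,o)$, with $w_j\in\mathbb R^k$ and $o\in\mathbb R$, define a square matrix $M$ by
$$Mw=\big(w_0,\ w_1-O_1w_0,\ \dots,\ w_L-O_Lw_{L-1},\ o/\Lambda-\bar u^\top w_L\big).$$
Let $\mathcal X$ consist of the rows of $M$ divided by $\sqrt2$, so that $\Sigma=M^\top M$. Alice inserts the pairs that involve her matrices. Bob inserts the other pairs and $f=(\bar v,0,\dots,0)$. The stream has length $n=O(kL)$ and uses at most $\kappa$ coordinates.

Since $M^\top f=f$,
$$w^0:=\Sigma^{-1}f=M^{-1}f=\big(\bar v,\ O_1\bar v,\ \dots,\ O\bar v,\ \Lambda\bar u^\top O\bar v\big).$$
Thus $\|w^0\|\le\sqrt2\Lambda$. By the law of large numbers, $b\,\bar u^\top O\bar v\ge\rho/2$ with probability at least $0.99$.

Forward substitution gives $\|M^{-1}\|^2\le2(L+2)^2$. For small $c_1$,
$$\|(\Sigma+\mu I)^{-1}f-w^0\|\le\mu\|M^{-1}\|^2\|w^0\|=O(kL^3/\kappa)\,\|w^0\|\le\frac\rho{10}\|w^0\|.$$
By (14), the last coordinate of $w_*$ has sign $b$ and magnitude at least $(\rho/5)\|w_*\|\ge2\varepsilon\|w_*\|$. Hence (3) lets Bob guess $b$ with probability above $0.6$. Lemma 9 gives the bound $\Omega(k^2)=\Omega(\kappa^2/\log^6\kappa)$. ∎
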